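# Progressive global random search: short convergence proofs and a counterexample for bounded functions

Claude

*Autonomous unpublished manuscript*

Devroye (1978) stated two results for his progressive random search: global convergence, and asymptotic optimality of the sampled points. We derive the first in full, for Lipschitz or continuous functions with exact or empirical evaluations, from one elementary lemma. The second was stated for all bounded functions, and we disprove it with a discontinuous function on $[0,1]$. Two short arguments show what its hypotheses do imply: the proportion of poor samples tends to zero, and so does the expected volume of the poor region still open to search.

*Key words:* Global Optimization, Random Search, Convergence, Lipschitz Functions, Counterexample.

## 1. Introduction

The simplest way to minimize a function $Q$ on a cube $B$ at random is to draw independent uniform points and keep the best one (Brooks [3]). If it is known that

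$$|Q(x)-Q(y)|\le C\|x-y\|,\qquad x,y\in B, \tag{1}$$

then every evaluation also rules out a ball of points that cannot improve on the record. Piyavskii [8] and Shubert [9] built deterministic methods on this fact. Devroye [4] proposed sampling uniformly outside the balls, and shrinking them slowly when $C$ is unknown or does not exist. The version with known $C$ was analysed again by Malherbe and Vayatis [6]. Growing substitutes for $C$ appear in [1] and [5].

The convergence theorem of [4] (its Theorem 1, and Theorem 3 in the noisy case) says that the best value found tends to the minimum. We prove it at full strength. The underlying idea, that a set which stays available is eventually hit, is the one used in [4] and by Solis and Wets [10]. Our Lipschitz estimate is that of [4, 6], with a volume bound as in Zabinsky and Smith [12]. The simplification is that one lemma serves all cases. In particular, conditioning on the noise removes the uniform laws of large numbers used in [4], together with the domination hypothesis.

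The optimality theorem of [4] (its Theorems 2 and 4) says that the value at the *latest* point also tends to the minimum in probability. We cannot prove this as stated, because it is false. Its proof equates a conditional probability with a volume, omitting a normalizing factor that may tend to zero. We obtain the assertion about the volume, under fewer hypotheses, from a one-step recursion that replaces the block lengths and Hoeffding bound of [4]. We also show that poor samples have density zero, by the familiar packing argument for Lipschitz methods (see Bouttier et al. [2] and Ozaki and Liu [7]). We know of no earlier counterexample.

Section 2 treats exact evaluations and Section 3 empirical ones. The proofs are in the Appendix. Only the counterexample is long, and no other proof depends on it.

## 2. Search with exact evaluations

Let $B=[0,1]^d$, and let $Q$ be a bounded Borel function on $B$ with infimum $q_{\min}$ and oscillation $q^*=\sup Q-q_{\min}$. Fix a norm. Write $\Delta$ for the diameter of $B$, $S(x,r)$ for the closed ball, and $|A|$ for the volume of $A$. Given numbers $\gamma_n\ge0$ and $\alpha_n\in[0,1]$, the search runs as follows.

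(i) Draw $X_1$ uniformly from $B$.

(ii) At time $n$, put
$$M_n=\min_{i\le n}Q(X_i),\qquad R_{n,i}=\gamma_n(Q(X_i)-M_n),\qquad A_n=B\setminus\bigcup_{i\le n}S(X_i,R_{n,i}).$$

(iii) With probability $\alpha_n$, draw $X_{n+1}$ uniformly from $A_n$. Otherwise, or if $|A_n|=0$, choose it in $B$ by any measurable rule.

The estimate $X_n^*$ is the first of $X_1,\dots,X_n$ with value $M_n$.

**Theorem 1.** *Suppose that*

$$\sum_n\alpha_n=\infty, \tag{2}$$

*and that either*

(a) *$Q$ satisfies* (1) *and $\gamma_n\le1/C$ for all large $n$, or*

(b) *$Q$ is continuous and $\gamma_n\to0$.*

*Then $Q(X_n^*)\to q_{\min}$ almost surely. For each $\epsilon>0$ there are $N\ge1$ and $p>0$ such that*

$$\mathbf P\{Q(X_n^*)>q_{\min}+\epsilon\}\le\exp\Big(-p\sum_{i=N+1}^n\alpha_i\Big),\qquad n\ge N. \tag{3}$$

*In case* (a), *one may take $p=\epsilon^d/(C\Delta)^d$ and any $N$ from which on $\gamma_n\le 1/C$. In case* (b), *$N$ and $p$ depend only on $\{\gamma_n\}$, $Q$, $d$ and $\epsilon$.*

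This is Theorem 1 of [4], with both of its exponential bounds.

We turn to the values $Q(X_n)$. Call the search *purely global* if $\alpha_n=1$ and almost surely $|A_n|>0$ for every $n$. The second requirement says only that the uniform draws are defined. Consider the conditions

$$n\gamma_n^d\to\infty, \tag{4}$$

$$\gamma_n\text{ is eventually nonincreasing},\qquad n\gamma_n^d(\gamma_{n+1}^{-d}-\gamma_n^{-d})\to0, \tag{5}$$

$$\gamma_{n+1}^{-d}-\gamma_n^{-d}\text{ is eventually nonincreasing}. \tag{6}$$

Theorem 2 of [4] asserts that, for a purely global search satisfying (4)–(6), $Q(X_n^*)\to q_{\min}$ in probability implies $Q(X_n)\to q_{\min}$ in probability. Discontinuous $Q$ are expressly allowed. Let

$$D=\{x\in B: Q(x)>q_{\min}+\epsilon\},\qquad T_n=|A_n\cap D|.$$

Then

$$\mathbf P\{X_{n+1}\in D\mid X_1,\dots,X_n\}=T_n/|A_n|. \tag{7}$$

The proof in [4] identifies this probability with $T_n$. The following statements survive.

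**Theorem 2.** *Let the search be purely global, let* (4) *hold, and let $Q(X_n^*)\to q_{\min}$ in probability. Then the following hold for every $\epsilon>0$.*

(a) *Almost surely, only $o(n)$ of $X_1,\dots,X_n$ lie in $D$. If $\liminf\gamma_n>0$, their number stays bounded, so that $Q(X_n)\to q_{\min}$ almost surely.*

(b) *If* (5) *holds, then $\mathbf E T_n\to0$. If in addition $1/|A_n|$ is bounded in probability, then $Q(X_n)\to q_{\min}$ in probability.*

**Examples.** (i) For constant $\gamma_n>0$, part (a) strengthens the conclusion of [4] to almost sure convergence.

(ii) The sequence $\gamma_n^d=n^{-a}$, $0<a<1$, violates (5) but is covered by the first assertion of (a).

(iii) The sequence $\gamma_n^d=1/\log(n+1)$ satisfies (4)–(6). Suppose that $Q=q_{\min}$ on a ball in $B$. For all large $n$ the concentric ball of half the radius lies in $A_n$, up to finitely many points. Hence (b) gives the conclusion of [4].

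The proviso on $|A_n|$ cannot simply be dropped.

**Theorem 3.** *There are a Borel function $Q:[0,1]\to[0,1]$ with $q_{\min}=0$ and a sequence $\gamma_n\to0$ satisfying* (4)–(6) *with the following properties. The search with $\alpha_n=1$ is purely global, $Q(X_n^*)\to0$ almost surely, and*

$$\limsup_{n\to\infty}\mathbf P\{Q(X_n)>1/2\}=1.$$

In the construction, the available set near the minimum becomes exponentially small. The shrinking balls then uncover the point $1$ at a prescribed time, and the gap they leave makes up almost all of $A_n$. Our function is discontinuous. We do not settle whether the assertion of [4] holds for every continuous $Q$ when $\gamma_n\to0$.

## 3. Search with the empirical risk

Let $Y_1,Y_2,\dots$ be independent and identically distributed, and independent of the randomization used by the search. Suppose that $q(x,Y_1)$ is integrable for each $x\in B$, and put

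$$Q(x)=\mathbf E\,q(x,Y_1),\qquad Q_k(x)=\frac1k\sum_{j=1}^kq(x,Y_j). \tag{8}$$

Given integers $\lambda_n\to\infty$, the empirical search uses $Q_{\lambda_n}$ in place of $Q$ to define $M_n$, $R_{n,i}$ and $X_n^*$.

**Theorem 4.** *Suppose that* (2) *holds and that either*

(a) *every $q(\cdot,y)$ satisfies* (1) *and $\gamma_n\le1/C$ for all large $n$, or*

(b) *the functions $q(\cdot,y)$ are equicontinuous and $\gamma_n\to0$.*

*Then $Q(X_n^*)\to q_{\min}$ almost surely. If the search is also purely global and* (4) *holds, the conclusions of Theorem* 2(a) *hold.*

This contains Theorem 3 of [4], which further assumes uniform domination and, in case (a), $\limsup\gamma_nC\le1/3$. Theorem 4 of [4], the empirical form of the optimality claim, assumes no continuity. It fails for $q(x,y)=Q(x)$ with the function of our Theorem 3.

## Appendix

**Lemma A.1.** *Let $W\subseteq H\subseteq B$ be Borel sets with $|W|\ge p$. Suppose that $W\subseteq A_n$ whenever $n\ge N$ and $X_1,\dots,X_n\notin H$. Then*

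$$\mathbf P\{X_1,\dots,X_n\notin H\}\le\exp\Big(-p\sum_{i=N+1}^n\alpha_i\Big),\qquad n\ge N.$$

**Proof of Lemma A.1.** The point $X_1$ misses $H$ with probability at most $1-p$. If $i\ge N$ and the first $i$ points have missed $H$, the next one misses it with conditional probability at most $1-p\alpha_i$. The product of these bounds is at most $\exp(-p(1+\alpha_N+\dots+\alpha_{n-1}))$, and $1\ge\alpha_n$. ∎

**Proof of Theorem 1.** Let $x_0$ be a minimizer and $H=\{Q\le q_{\min}+\epsilon\}$. Suppose that $X_1,\dots,X_n\notin H$.

(a) If $\gamma_n\le 1/C$, a point $y\in B\cap S(X_i,R_{n,i})$ satisfies
$$Q(y)\ge Q(X_i)-CR_{n,i}\ge M_n>q_{\min}+\epsilon.$$
So we may take $W=H$. Put $\theta=\epsilon/(C\Delta)$. If $\theta\ge1$, then $H=B$ and (3) is trivial. Otherwise $H$ contains $x_0+\theta(B-x_0)$, which has volume $\theta^d$.

(b) Choose $\delta>0$ with $B\cap S(x_0,2\delta)\subseteq H$, and $N$ with $\gamma_nq^*\le\delta$ for $n\ge N$. At such times every ball has radius at most $\delta$ and centre outside $S(x_0,2\delta)$. So we may take $W=B\cap S(x_0,\delta)$ and $p=|W|$.

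In both cases Lemma A.1 gives (3). Since $Q(X_n^*)$ is nonincreasing, (2) and (3) give almost sure convergence. ∎

**Proof of Theorem 2.** By monotonicity, $M_n\to q_{\min}$ almost surely. We use two observations. Once $M_n\le q_{\min}+\epsilon/2$, every sample in $D$ has radius at least $\epsilon\gamma_n/2$. Also, $B$ splits into $\lceil\Delta/r\rceil^d$ cells of diameter at most $r$.

(a) Take a random $c$ such that $M_c\le q_{\min}+\epsilon/2$ and $\gamma_k>0$ for $k\ge c$. Those of $X_c,\dots,X_n$ that lie in $D$ are at mutual distances greater than $r_n=\frac\epsilon2\min_{c\le k\le n}\gamma_k$. Hence there are at most $\lceil\Delta/r_n\rceil^d$ of them. This is $o(n)$ by (4), and is bounded if $\liminf\gamma_n>0$.

(b) Fix a deterministic $c$ from which on $\gamma_n$ is positive and nonincreasing. Let $E=\{M_c\le q_{\min}+\epsilon/2\}$. On $E$, for $n\ge c$, we compare $T_{n+1}$ with $T_n$.

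Since $M_{n+1}\le M_n$, the shrinking of the $n$ old balls uncovers a volume of at most
$$n\,|S(0,q^*)|\,(\gamma_n^d-\gamma_{n+1}^d)=:\delta_n\gamma_{n+1}^d,$$
and $\delta_n\to0$ by (5).

Now split $B$ into $k\le1/(\kappa\gamma_{n+1}^d)$ cells of diameter at most $\epsilon\gamma_{n+1}/2$, where $\kappa>0$ does not depend on $n$. Let $z_j$ be the volume of $A_n\cap D$ in cell $j$. The new point falls in that part of the cell with probability at least $z_j$, and its ball then covers the cell. The expected volume removed is therefore at least $\sum z_j^2\ge T_n^2/k$.

By Jensen's inequality, $v_n=\mathbf E\{T_nI_E\}$ satisfies

$$v_{n+1}\le v_n+\gamma_{n+1}^d(\delta_n-\kappa v_n^2). \tag{9}$$

Fix $\theta>0$. For large $n$, the sequence rises by less than $\theta$ in any step, and falls by at least $\kappa\theta^2\gamma_{n+1}^d/2$ whenever $v_n\ge\theta$. Since $\sum\gamma_n^d=\infty$ by (4), it drops below $\theta$ and afterwards stays below $2\theta$. Thus $v_n\to0$.

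It follows that $\limsup\mathbf ET_n\le1-\mathbf P\{E\}$, which tends to $0$ as $c\to\infty$. The last assertion holds because (7) gives, for every $u>0$,
$$\mathbf P\{X_{n+1}\in D\}\le\mathbf ET_n/u+\mathbf P\{|A_n|<u\}.\qquad ∎$$

For Theorem 3 we use Lévy's form of the Borel–Cantelli lemmas [11, Theorem 12.15]. Let $E_n$ be adapted events, with conditional probabilities $p_n$ given the past. Almost surely, finitely many $E_n$ occur if $\sum p_n<\infty$, and $\sum_{i\le n}I_{E_i}\sim\sum_{i\le n}p_i$ otherwise.

Until Theorem 3 is proved, let $d=1$, $\alpha_n=1$, $s_n=1/\gamma_n\ge2$ and $t_n=s_{n+1}-s_n$. We consider only Borel functions satisfying

$$\min(x,1-x)\le Q(x)\le x. \tag{10}$$

For these, $q_{\min}=0$ and

$$S(X_i,R_{n,i})\subseteq[X_i/2,\,3X_i/2],\qquad[0,M_n/2)\subseteq A_n,\qquad\{Q\le y\}\subseteq[0,y]\cup[1-y,1]. \tag{11}$$

By induction, $(X_1,\dots,X_n)$ has a density and $M_n>0$ almost surely, so the search is purely global. Lemma A.1, with $H=\{Q\le y\}$ and $W=[0,y/2)$, shows that $M_n\to0$ almost surely.

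**Lemma A.2.** *If $s_n\le\bar s$ for all $n$ and $K=8\bar s+12$, then almost surely*
$$\#\{n:Q(X_n)>2^{-J}\}\le KJ\quad\text{for all large integers }J.$$

The proof counts by dyadic levels, as in [2]. Related exponential rates for constant $\gamma_n$ appear in [6].

**Proof of Lemma A.2.** Call an index $n\ge2$ *high* if $Q(X_n)>2M_{n-1}$, and *low* otherwise. Samples with high indices and values in $(y,2y]$ are more than $y/(2\bar s)$ apart. By (11) there are at most $8\bar s+2$ of them. So high indices contribute at most $(8\bar s+2)J$ to the count.

Given the past, $n$ is low with probability at most $4M_{n-1}/|A_{n-1}|$. A *halving*, meaning $M_n<M_{n-1}/2$, has probability at least $M_{n-1}/(2|A_{n-1}|)$. By Lévy's theorem, the number of low indices up to any time is at most nine times the number of halvings, plus a finite random constant.

If $n$ is low and $Q(X_n)>2^{-J}$, then $M_{n-1}>2^{-J-1}$, so at most $J+1$ halvings have occurred up to time $n$. Low indices therefore contribute at most $9J+O(1)$. ∎

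Call a sequence $2=s_1<\dots<s_m$, $m\ge2$, *admissible* if its increments are nonincreasing and satisfy $t_n\le1/n$. For $0<b\le1/2$, let $\mathcal Q_b$ be the class of functions that satisfy (10), equal $x$ on $(1-b,1]$, and consist of finitely many linear pieces of slope at most $1$. Jumps are allowed.

**Lemma A.3.** *Let $Q\in\mathcal Q_b$, let $s_1,\dots,s_m$ be admissible, and let $0<\eta<1/5$. There are an admissible extension $s_1,\dots,s_\nu$ with $\nu>m$ and $s_\nu>1/b$, a number $a\in(0,b)$, and a function in $\mathcal Q_a$ equal to $Q$ on $[0,1-b]$, for which*
$$\mathbf P\{X_1,\dots,X_\nu\le1-a<X_{\nu+1}\}>1-5\eta.$$

**Proof of Lemma A.3.** *Step 1: an auxiliary search.* The increments $t_n=\min(t_{n-1},1/n)$ have a divergent sum, so after appending some of them we may assume $s_m>1/b$. Take $K$ from Lemma A.2 with $\bar s=s_m+1$. Choose an integer $\ell>2K/\eta$, and then an integer $L\ge1$ such that $\rho=1-1/(L+\frac12)$ satisfies $\rho^{2\ell}>1/2$.

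For $n\ge m$ put $t_n=\tau\rho^n$. Here $\tau>0$ is so small that $t_m\le t_{m-1}$ and $(n+L)t_n\le1$ for all $n\ge m$. Then $s_n$ increases to a limit $s\le\bar s$, and

$$s-s_n=(L+\tfrac12)t_n,\qquad n\ge m. \tag{12}$$

Run the search with this sequence on
$$\tilde Q(x)=\min(Q(x),\,s(1-x)).$$
This function satisfies (10). It equals $s(1-x)$ on $Z=[s/(s+1),1]\subseteq(1-b,1]$, and elsewhere $\tilde Q(x)=Q(x)<s(1-x)$. Since $\rho>2^{-1/K}$, Lemma A.2 gives, almost surely,

$$\sum_n\tilde Q(X_n)<\infty,\qquad M_n=O(2^{-n/K})=o(t_n). \tag{13}$$

By (11),
$$\mathbf P\{|A_n|>2^{-J}\}\le\mathbf P\{\tilde Q(X_{n+1})>4^{-J}\}+2^{1-J}.$$
Average this over $\ell J<n\le2\ell J$. By Lemma A.2 and Fatou's lemma for bounded variables, the average has upper limit at most $2K/\ell<\eta$ as $J\to\infty$. So for each large $J$ there is a deterministic $N=N(J)$ in that range with

$$\mathbf P\{|A_N|>2^{-J}\}<\eta. \tag{14}$$

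Moreover $2^{-J}=o(t_N)$, because $\rho^{2\ell}>1/2$.

*Step 2: the limiting balls.* Consider a sample $x\in Z$ at a time when $1/\gamma_n=\sigma$ and the record is $M$. Its radius is $(s(1-x)-M)/\sigma$, so its ball contains $[x,1]$ exactly when

$$M\le(1-x)(s-\sigma). \tag{15}$$

By (12) and (13), this holds at all large times. Hence the samples do not accumulate at $1$. Since $\tilde Q(X_n)\to0$, only finitely many lie in $[h,1]$ for each $h>0$.

The ball around $X_i$ converges to $I_i=S(X_i,\tilde Q(X_i)/s)$. By (11), these closed intervals form a locally finite family in $(0,1]$. Almost surely they cover $(0,1]$. Otherwise some interval with rational endpoints in $(0,1)$ would lie in $A_n$ for all large $n$, and Lévy's theorem would put infinitely many samples in it. In particular $1$ is covered, so the rightmost sample lies in $Z$.

The map $x\mapsto x-\tilde Q(x)/s$ has finite level sets, and each pair $(X_i,X_j)$ with $i\ne j$ has a density. So almost surely no left endpoint of one interval is the right endpoint of another. Consequently *the interiors of the $I_i$ cover $(0,1)$*.

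Using (13), choose constants $a\in(0,b)$ and then $h\in(0,1/2)$ so that, with probability greater than $1-\eta$,

$$\max_iX_i<1-a,\qquad 2(L+1)\sum_{i:\,X_i\le2h}\tilde Q(X_i)\le\frac{\eta a}{3s}. \tag{16}$$

*Step 3: passing the limit.* Take $J$ large enough that $N\ge m$, and put $t=t_N$ and $\nu=N+L+1$. Keep $s_1,\dots,s_N$, and redefine $s_n=s_N+(n-N)t$ for $N<n\le\nu$. The new sequence is admissible. By (12),
$$s_{\nu-1}=s-t/2,\qquad s_\nu=s+t/2.$$
Couple the search for $\tilde Q$ under the new sequence with the auxiliary search, so that they share $X_1,\dots,X_N$.

Suppose that (16) holds. For all $J$ beyond a finite threshold determined by the auxiliary run, and however the new search continues, the balls around $X_1,\dots,X_N$ have two properties.

- They cover $[h,1-a]$ at times $N,\dots,\nu$. Indeed, the interiors of finitely many $I_i$ cover this compact set. The corresponding radii converge to those of the $I_i$ as $J\to\infty$, uniformly over these times, since $M_n\le M_N\to0$ and $|s_n-s|\le(L+1)t\to0$.
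- They cover $[1-a,1]$ at times $N,\dots,\nu-1$. This is (15) for the rightmost sample, since $M_N\le at/2$ by (13).

It follows that the new points $X_{N+1},\dots,X_\nu$ lie in $[0,h)$. Thus all of the first $\nu$ points are below $1-a$, and
$$A_\nu\subseteq[0,h)\cup(1-a,1].$$

We compare the two parts of $A_\nu$. At time $\nu$, the right endpoint of the ball around $X_i$ is at most
$$X_i+\frac{s(1-X_i)}{s+t/2}\le1-\frac{at}{3s}.$$
Hence $|A_\nu|\ge at/(3s)$.

Between times $N$ and $\nu$, the radius around $X_i$, $i\le N$, decreases by at most
$$(1/s_N-1/s_\nu)\,\tilde Q(X_i)\le(L+1)\,t\,\tilde Q(X_i).$$
Only balls with $X_i\le2h$ can meet $[0,h)$. So if $|A_N|\le2^{-J}$ and $J$ is large, (16) gives
$$|A_\nu\cap[0,h)|\le2^{-J}+\frac{\eta at}{3s}\le2\eta\,|A_\nu|.$$

Now fix $J$ so large that it exceeds the random threshold with probability greater than $1-\eta$. By (14) and (16), the new search satisfies
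$$X_1,\dots,X_\nu\le1-a,\qquad|A_\nu\cap[0,1-a]|\le2\eta\,|A_\nu|$$
with probability greater than $1-3\eta$. This event is determined by its first $\nu$ points. On it, $X_{\nu+1}>1-a$ with conditional probability at least $1-2\eta$. This proves the required inequality for $\tilde Q$.

The probability in that inequality does not depend on the values of the function on $(1-a,1]$. Resetting them to $x$ gives a member of $\mathcal Q_a$. ∎

**Proof of Theorem 3.** Start from $Q(x)=x$, $b_0=1/2$ and $(s_1,s_2)=(2,3)$. At stage $k\ge1$, apply Lemma A.3 with $b=b_{k-1}$ and $\eta=1/(10k)$, obtaining $\nu_k$, $a_k$ and a new function. Since $X_{\nu_k+1}<1$ almost surely, we can choose $0<b_k<\min(a_k,1/k)$ with
$$\mathbf P\{X_1,\dots,X_{\nu_k}\le1-a_k<X_{\nu_k+1}\le1-b_k\}>1-\frac1{2k}.$$
The new function belongs to $\mathcal Q_{b_k}$, so the construction continues.

Later stages change neither $s_1,\dots,s_{\nu_k}$ nor the function on $[0,1-b_k]$. The functions therefore converge pointwise to a Borel function $Q$ satisfying (10), for which all these inequalities hold. On the $k$-th event, $Q(X_{\nu_k+1})=X_{\nu_k+1}>1/2$. We saw after (11) that the search is purely global and that $M_n\to0$ almost surely.

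Finally, $s_n$ increases to infinity, and its increments are nonincreasing and at most $1/n$. Hence $s_n=O(\log n)$ and $n\gamma_nt_n\le\gamma_n\to0$. This gives (4)–(6). ∎

**Proof of Theorem 4.** In both cases $Q$ and all the $Q_k$ form an equicontinuous family. By the ordinary strong law, almost surely $Q_k\to Q$ on a countable dense subset of $B$. Equicontinuity and compactness make the convergence uniform, so
$$e_n=\sup_B|Q_{\lambda_n}-Q|\to0\quad\text{almost surely}.$$
Condition on a sequence $Y_1,Y_2,\dots$ for which this holds. The $e_n$ are now constants, and Lemma A.1 applies to the remaining randomness. Let $H=\{Q\le q_{\min}+\epsilon\}$, and suppose that $X_1,\dots,X_n\notin H$ with $n$ large.

(a) Since $Q_{\lambda_n}$ satisfies (1), an excluded point $y$ has $Q_{\lambda_n}(y)\ge M_n$. Hence $Q(y)>q_{\min}+\epsilon-2e_n$, and we may take $W=\{Q\le q_{\min}+\epsilon/2\}$.

(b) All radii are at most $\gamma_n(q^*+2e_n)\to0$, so the set $W$ from the proof of Theorem 1(b) serves again.

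In both cases $|W|>0$, so by Lemma A.1 and (2) some $X_j$ lies in $H$ almost surely. For $n\ge j$,
$$Q(X_n^*)\le Q(X_j)+2e_n\le q_{\min}+\epsilon+2e_n.$$
Letting $\epsilon\to0$ along a sequence proves convergence.

For all large $n$, every sample in $D$ now has radius at least $\gamma_n(Q(X_i)-Q(X_n^*)-2e_n)\ge\epsilon\gamma_n/2$. The packing argument for Theorem 2(a) then applies unchanged. ∎
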